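# Cost-Sensitive Learning from Implicit Feedback: Order-Optimal Regret for Every Exposure Pattern, against Bounded Matrices with Nuclear Radius at Least √(mn)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens the error bound of Yang, Zhao, Gao and Liu for cost-sensitive recommendation with implicit feedback. Their bound concerns one complete $n\times m$ matrix with randomly sampled labels. We let user–item pairs arrive in any order, with repetitions and arbitrary labels. A missed positive costs $\alpha\ge1$ and a false positive costs $1$. The learner competes with matrices that have entries in $[0,1]$ and nuclear norm at most $\tau$, where $\tau\ge\sqrt{mn}$.

We define an explicit function $K_\tau(N)$ of the matrix $N$ of exposure counts. One learner, which knows neither $N$ nor $\tau$, has regret at most $132K_\tau(N)$ on every sequence. For every $N$, no learner can guarantee less than $K_\tau(N)/48$, even if it knows $N$ in advance. Our learner takes exponential time. A randomized polynomial-time version, given $\tau$, loses a factor $O(\sqrt{\log(2+N_{\max}/\alpha)})$, where $N_{\max}$ is the largest count. It is therefore order-optimal when no pair is repeated. The upper bounds carry over to the capped loss, the weighted cost, and the weighted sum of recall and specificity.

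## 1 Introduction

With implicit feedback, a recommender sees which items a user clicked and must treat the others as unlabeled. Hsieh et al. [2] analyzed this problem as matrix completion from positive and unlabeled entries. Yang et al. [1] gave the positives a weight $\alpha$ and capped the loss at a level $\varepsilon$. Their main bound (Lemma 2.4 of [1], which underlies their Theorems 3 and 4) states that, with probability $1-\delta$,

$$
\mathbb E[R_h(X)]-\min_{X\in\mathcal X_\tau}\hat R_h(X)\le C\alpha\tau\frac{\sqrt n+\sqrt m+S^{1/4}}{mn}+\alpha\varepsilon\sqrt{\frac{\log(2/\delta)}{mn}}. \tag{1.1}
$$

Here $R_h$ and $\hat R_h$ are average capped losses, $S$ is the number of observed ones, and

$$\mathcal X_\tau=\{X\in[0,1]^{n\times m}:\|X\|_*\le\tau\}.$$

The bound has two limitations. First, it relies on random sampling of the labels, whereas clicks may drift, influence each other, or be planted. Second, it counts each pair exactly once. In a real log most pairs never appear, a few items are shown to almost everyone, and the system chooses what to show from earlier clicks.

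Online learning removes the sampling assumption. Cesa-Bianchi and Shamir [3] treated sequences without repeated pairs. Hazan et al. [4] allowed repetitions, and Moridomi et al. [5] removed a logarithm from their bound. These guarantees are for the worst exposure pattern, and for $n=m=\tau$ they need about $n^{3/2}$ rounds to become informative. Foster et al. [6, 7] obtained bounds that adapt to the pattern. Those bounds carry logarithms of the dimension and do not use the boundedness of the entries, so one popular item can make them vacuous.

In this work we determine the optimal regret for each exposure pattern, up to a universal constant, whenever $\tau\ge\sqrt{mn}$. This range includes the usual scaling $\tau=\sqrt{rmn}$ for bounded matrices of rank $r$ [8]. Let $N_e$ be the number of visits to the pair $e$. Let $\deg$ denote the largest row or column sum, and let $N_{O^c}$ be $N$ with the entries in $O$ set to zero. The optimal order is

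$$
K_\tau(N)=\min_{O\subseteq[n]\times[m]}\Big\{\tau\sqrt{\alpha\deg(N_{O^c})}+\sum_{e\in O}\min\{N_e,\sqrt{\alpha N_e}\}\Big\}. \tag{1.2}
$$

The pairs in $O$ are learned one at a time, and the others are learned jointly. For known exposure, the minimax regret is classically a Rademacher-type average [3, 9]. Our result shows that, for this class and range of $\tau$, unknown and adaptively chosen exposure costs only a constant factor.

The method has two parts. We first fix a *profile*, which bounds the squared length of each latent vector. For a fixed profile, a regularizer based on the matrix fidelity gives regret without logarithms. We then mix $e^{O(n+m)}$ profiles. Since the predictions are bounded, mixing costs no more than $O(K_{\sqrt{mn}}(N))$. The potential is concave in the profile, which leads to the polynomial-time version.

Several ingredients are borrowed. The semidefinite lifting follows [4], and removing logarithms through the choice of regularizer goes back to Christiano [10] and to [5]. Kathuria [11] used a fidelity potential in matrix discrepancy. Separating heavily sampled entries appears in the batch analysis of Shamir and Shalev-Shwartz [12]. We also use potential-based prediction [7, 9], exponential weights [13], and their implementation by random walks [14].

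## 2 Algorithm

There are $n$ items and $m$ users. Put $s=n+m$, and call a row or a column a *line*. In round $t$ the learner receives a pair $e_t=(i_t,j_t)$, predicts $x_t\in[0,1]$, and then sees a label $a_t\in\{0,1\}$. We use the first surrogate loss of [1], which on $[0,1]$ is

$$\xi(x,1)=\alpha(1-x),\qquad \xi(x,0)=x,\qquad \alpha\ge1.$$

Set $g_t=\alpha$ if $a_t=1$ and $g_t=-1$ otherwise. The regret against $X$ is

$$
\mathrm{Reg}(X)=\sum_{t\le T}\big[\xi(x_t,a_t)-\xi(X_{e_t},a_t)\big]=\sum_{t\le T}g_t(X_{e_t}-x_t). \tag{2.1}
$$

All our regret upper bounds hold for the last expression with arbitrary $g_t\in[-1,\alpha]$. By linearization, they cover every convex loss with subgradients in $[-\alpha,1]$. We write $G_t=\sum_{u\le t}g_uE_{e_u}$, where $E_e$ has a one at $e$ and zeros elsewhere.

### 2.1 Asymmetric Learning Framework

**2.1.1 Cost-Sensitive Potentials.** Let $\mathsf E$ denote the mean over a variable $g$ that equals $\alpha$ with probability $1/(1+\alpha)$ and $-1$ otherwise. Then $\mathsf Eg=0$ and $\mathsf Eg^2=\alpha$.

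A *potential* is a sequence $\Psi_0,\Psi_1,\dots$ with $\Psi_t=f_t(g_t)$. The function $f_t$ must be determined by the past and $e_t$, and must be convex, nondecreasing and 1-Lipschitz. The *drift* and *prediction* of the potential are

$$
\Delta_t=\mathsf Ef_t(g)-\Psi_{t-1},\qquad x_t=\frac{f_t(\alpha)-f_t(-1)}{1+\alpha}\in[0,1].
$$

**Lemma 2.1.**

(a) The predictions of a potential satisfy $\sum_{t\le T}g_tx_t\ge\Psi_T-\Psi_0-\sum_{t\le T}\Delta_t$.

(b) Let $\Psi^\theta$ be potentials with drifts $\Delta^\theta_t$ and predictions $x^\theta_t$. Let $\pi$ be a probability measure on the indices $\theta$, and let $\eta>0$. Then the mixture $\Psi_t=\eta^{-1}\log\int e^{\eta\Psi^\theta_t}d\pi$ is a potential, and

$$\Delta_t\le\sup_\theta\{\Delta_t^\theta+\eta\nu(x_t^\theta)^2\}.$$

One may always take $\nu=\alpha^2$, and one may take $\nu=\alpha$ if $\eta\alpha\le1$.

*Proof.* The chord of $f_t$ over $[-1,\alpha]$ is $g\mapsto\mathsf Ef_t+gx_t$. By convexity, $\Psi_t\le\Psi_{t-1}+\Delta_t+g_tx_t$. Summing gives (a).

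Mixing preserves convexity, monotonicity and the Lipschitz bound. At the two points $g\in\{-1,\alpha\}$ we have $f_t^\theta(g)=\Psi^\theta_{t-1}+\Delta^\theta_t+gx_t^\theta$. By Jensen's inequality, it therefore suffices to show $\mathsf Ee^{\eta gx}\le e^{\eta^2\nu x^2}$ for $x\in[0,1]$. For $\nu=\alpha^2$ this follows from Hoeffding's lemma. For $\eta\alpha\le1$ it follows from $e^u\le1+u+u^2$ for $u\le1$. ∎

**2.1.2 Overexposed Pairs.** Put $\psi(k)=\min\{k,\sqrt{\alpha k}\}$ and $\psi(O)=\sum_{e\in O}\psi(N_e)$. The function $\psi$ is increasing and subadditive, and $\psi(k)/k$ is nonincreasing. The quantity $K_\tau(N)$ is nondecreasing in $N$ and $\tau$, and $K_{2\tau}\le2K_\tau$. If $\tau\ge1$ and $N\ne0$, then $K_\tau(N)\ge1$.

Given a *price* $\rho>0$, call the $k$-th visit to a pair *cheap* if $\rho k\le\psi(k)$. The cheap visits to a pair precede all its other visits.

**Lemma 2.2.**

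(a) There is a *scalar learner* whose regret against every constant in $[0,1]$, after any number $k$ of rounds, is at most $2\psi(k)$.

(b) If $k_0$ of the $N_e$ visits to $e$ are cheap at price $\rho$, then

$$\rho k_0+2\psi(N_e-k_0)\le3\min\{\rho N_e,\psi(N_e)\}.$$

*Proof.* (a) Predict $1$ in the first $\lfloor\alpha\rfloor$ rounds. Each of these adds at most $1$ to the regret. Afterwards use the potential

$$\Psi_l=\max_{x\in[0,1]}\{\Gamma_lx+\sqrt{\alpha l}\,x(1-x)\},$$

where $\Gamma_l$ is the sum of the first $l$ subsequent values of $g_t$. By strong concavity in $x$, its drift is at most

$$\frac{\sqrt{\alpha l}-\sqrt{\alpha(l-1)}}4+\frac{\alpha}{4\sqrt{\alpha l}}.$$

For $k>\alpha$, Lemma 2.1(a) bounds the total regret by $\alpha+\frac34\sqrt{\alpha k}\le2\psi(k)$.

(b) If $k_0=N_e$, the left side is $\rho N_e\le\psi(N_e)$. Otherwise $\rho N_e>\psi(N_e)$, and the left side is at most $\psi(k_0)+2\psi(N_e)\le3\psi(N_e)$. ∎

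### 2.2 Framework Instantiation to Matrix Decomposition

A *profile* is a positive vector $w$ indexed by the $s$ lines. Write $|w|=\sum_vw_v$ and $D=\operatorname{diag}(w)$. Let $\mathcal W(w)$ be the set of $s\times s$ matrices $W\succeq0$ such that $W_{vv}\le w_v$ for every line $v$, and $0\le W_{ij}\le1$ for every item $i$ and user $j$. We say that $w$ *covers* $X$ if $X$ is the item–user block of some $W\in\mathcal W(w)$.

Let $X=U\Sigma V^\top\in\mathcal X_\tau$ be a singular value decomposition, and let $w^X$ be the diagonal of $\binom UV\Sigma\binom UV^{\!\top}$. Then

$$|w^X|\le2\tau,\quad\text{and every profile }w\ge w^X\text{ covers }X. \tag{2.2}$$

**Definition 1.** The *fidelity* of $W$ and $w$ is $F(W,w)=\operatorname{tr}(D^{1/2}WD^{1/2})^{1/2}$. For $\lambda>0$ and a pair $e=(i,j)$, define

$$
\Phi_w(G)=\max_{W\in\mathcal W(w)}\Big\{\sum_{i,j}G_{ij}W_{ij}+\lambda F(W,w)\Big\},\qquad \rho_e(w)=\frac{\alpha(w_i+w_j)}{\lambda}.
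$$

**Lemma 2.3.**

(a) $\Phi_w(0)\le\lambda|w|$, and $\Phi_w(G)\ge\langle G,X\rangle$ whenever $w$ covers $X$.

(b) $\Phi_w(G_t)$ is a potential. Its drift is at most $\rho_{e_t}(w)$, and its prediction is at most $\sqrt{w_{i_t}w_{j_t}}$.

(c) $\Phi_w(G)$ is the value of a semidefinite program and is concave in $w$.

*Proof.* Put $Q=(D^{1/2}WD^{1/2})^{1/2}$. If $W\succeq0$ and $W_{vv}\le w_v$, then

$$Q_{vv}^2\le(Q^2)_{vv}=w_vW_{vv}\le w_v^2. \tag{2.3}$$

Thus $0\le F\le|w|$, which proves (a).

For (b), fix $e=(i,j)$. Take $W\succ0$ with $W_{vv}\le w_v$ for all $v$, and differentiate $Q$ along a symmetric direction $H$. This gives

$$\dot QQ+Q\dot Q=D^{1/2}HD^{1/2},\qquad \ddot QQ+Q\ddot Q=-2\dot Q^2.$$

Multiply the second identity by $Q^{-1}$ and take traces. We obtain $\ddot F=-\|M\|_F^2$, where $M=Q^{-1/2}\dot Q$.

Since $\dot QQ=Q^{1/2}MQ$, (2.3) gives

$$|(\dot QQ)_{ij}|\le\sqrt{Q_{ii}}\,\|M\|_F\sqrt{(Q^2)_{jj}}\le\sqrt{w_i}\,w_j\|M\|_F.$$

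The same holds with $i$ and $j$ exchanged. The first identity now yields $|H_{ij}|\le(\sqrt{w_i}+\sqrt{w_j})\|M\|_F$. Hence

$$\ddot F\le-\frac{H_{ij}^2}{2(w_i+w_j)}.$$

So $F+W_{ij}^2/(4(w_i+w_j))$ is concave on these positive definite matrices, and by continuity it is concave on $\mathcal W(w)$.

Let $W^*$ attain $\Phi_w(G)$. By this concavity, the objective at any feasible $W$ is at most $\Phi_w(G)-\lambda(W_{ij}-W_{ij}^*)^2/(4(w_i+w_j))$. Adding $gW_{ij}$ and maximizing gives

$$\Phi_w(G+gE_e)\le\Phi_w(G)+gW^*_{ij}+\frac{g^2(w_i+w_j)}\lambda.$$

Applying $\mathsf E$ bounds the drift. The left side is a maximum of affine functions of $g$ with slopes in $[0,\min\{1,\sqrt{w_iw_j}\}]$, which gives the rest of (b).

For (c), use the standard representation [15]

$$F(W,w)=\max\Big\{\operatorname{tr}Y:\begin{pmatrix}W&Y\\Y^\top&D\end{pmatrix}\succeq0\Big\}.$$

It holds because the feasible $Y$ are exactly $W^{1/2}CD^{1/2}$ with $\|C\|_{\rm op}\le1$. All constraints in the resulting program are jointly convex in $(W,Y,w)$, and the objective is linear. ∎

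### 2.3 Optimization over Profiles

Define the grid

$$\mathcal G_\tau=\{w\in(\tau/s)\mathbb Z_{>0}^s:|w|\le3\tau\}.$$

It has $\binom{3s}{s}\le e^{2s}$ elements. By rounding $w^X$ upward in (2.2), every $X\in\mathcal X_\tau$ is covered by some $w\in\mathcal G_\tau$.

Put $\tau_q=2^q\sqrt{mn}$ for $0\le q<s$. Every matrix in $[0,1]^{n\times m}$ has nuclear norm at most $\tau_{s-1}$. We use one expert for each $(q,w)$ with $w\in\mathcal G_{\tau_q}$, so there are at most $e^{3s}$ experts.

The *budget at radius $\tau$* of a procedure is the least power of two that is at least $K_\tau$ of the counts of all visits it has received, including the current one. An *epoch* is a maximal period with constant budget. In the rules below, visits are numbered afresh in each epoch, and each pair gets a new scalar learner in each epoch.

> **Algorithm 1.** Input: $n,m,\alpha$.
>
> **Expert $(q,w)$.** In an epoch with budget $B$ at radius $\tau_q$, set $\lambda=B/\tau_q$.
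>
> 1. On visits that are cheap at price $\rho_e(w)$, predict with the potential $\Phi_w$, run on these visits of the epoch only.
> 2. Send every other visit to the scalar learner of its pair.
>
> **Master.** In an epoch with budget $B$ at radius $\tau_0$, set $\eta=s/B$.
>
> 1. Pass the visits that are cheap at price $\eta\alpha$ to all experts. On these visits, predict with the uniform mixture, at rate $\eta$, of the experts' gains $\sum_ug_ux_u^{(q,w)}$ in the current epoch.
> 2. Send every other visit to the master's own scalar learner for its pair.
>
> The experts are not restarted when the master starts a new epoch.

### 2.4 An Efficient Optimization

The grid is exponentially large, and (1.2) is a minimum over sets. We first approximate (1.2) by convex programs. Put $u_e=\sqrt{\alpha N_e}$ and $\beta_e=\min\{1,N_e/\alpha\}$, so that $\psi(N_e)=u_e\sqrt{\beta_e}$. Define

$$
K^{\rm row}=\max\Big\{\sum_ec_eu_e:\ 0\le c_e\le\sqrt{\beta_e},\ \sum_i\|c_{i\cdot}\|_2\le\tau\Big\},
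$$

and define $K^{\rm col}$ in the same way with columns.

**Lemma 2.4.** $\max\{K^{\rm row},K^{\rm col}\}\le K_\tau(N)\le2(K^{\rm row}+K^{\rm col})$.

*Proof.* Apply the minimax theorem to $\langle c,y\rangle+\langle\sqrt\beta,u-y\rangle$, over $0\le y\le u$ and over $c\ge0$ with $\sum_i\|c_{i\cdot}\|_2\le\tau$. It gives

$$K^{\rm row}=\min_{0\le y\le u}\Big\{\tau\max_i\|y_{i\cdot}\|_2+\sum_e\sqrt{\beta_e}(u_e-y_e)\Big\}.$$

Taking $y=u\mathbf 1_{O^c}$ proves the first inequality for rows, and columns are the same.

For the second inequality, take an optimal $y$ and let $O^{\rm row}=\{e:y_e<u_e/2\}$. Outside this set $u_e\le2y_e$. Inside it $\psi(N_e)\le2\sqrt{\beta_e}(u_e-y_e)$. Define $O^{\rm col}$ likewise, and use $O=O^{\rm row}\cup O^{\rm col}$ in (1.2). ∎

Next we replace the grid by an integral.

**Lemma 2.5.** Given $\tau\ge\sqrt{mn}$ and $d>0$, there is a learner with $\mathrm{Reg}(X)\le13\tau\sqrt{\alpha d}$ for all $X\in\mathcal X_\tau$, on every sequence with $\deg N\le d$. Its prediction in round $t$ can be approximated within $\zeta$, with probability $1-\delta$, in time polynomial in $n,m,t,\alpha,\tau,d,1/d,1/\zeta$ and $\log(1/\delta)$.

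*Proof.* The proof is in the Supplementary Material. ∎

To handle all patterns, divide the visits into classes. The $k$-th visit to a pair has class $0$ if $k\le\alpha$, and class $c\ge1$ if $2^{c-1}\alpha<k\le2^c\alpha$. The number of classes that occur is at most

$$\Lambda=1+\lceil\log_2\max\{1,N_{\max}/\alpha\}\rceil,\qquad N_{\max}=\max_eN_e.$$

> **Algorithm 2.** Input: $n,m,\alpha,\tau,\delta$.
>
> 1. After receiving each pair, compute $\hat K\in[K_\tau(N),5K_\tau(N)]$ from Lemma 2.4. Let $B$ and $\bar\Lambda$ be the least powers of two that bound all values of $\hat K$ and $\Lambda$ so far. When either changes, restart steps 2 and 3, including their visit counts. Put $d=B^2/(\alpha\tau^2)$.
> 2. Accept the visit if its row and its column each have at most $2d$ visits of its class, counting the present one. Send accepted visits to the learner of Lemma 2.5 with degree parameter $2d\bar\Lambda$.
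> 3. Send every rejected visit to the scalar learner of its pair.

### 2.5 Theoretical Analysis

The proofs of the five theorems below are in the Supplementary Material.

**Theorem 1 (main theorem).** For every $\alpha\ge1$, every sequence, every $T$ and every $\tau\ge\sqrt{mn}$, the deterministic Algorithm 1 satisfies

$$\max_{X\in\mathcal X_\tau}\mathrm{Reg}(X)\le132\,K_\tau(N).$$

**Theorem 2 (optimality for each pattern).** Let $\tau\ge1$, and fix any sequence of pairs with counts $N$. Let the labels be independent with $\Pr(a_t=1)=1/(1+\alpha)$. Then every learner, even one that knows the pairs in advance, satisfies

$$\mathbb E\max_{X\in\mathcal X_\tau}\mathrm{Reg}(X)=\mathbb E\max_{X\in\mathcal X_\tau}\langle G_T,X\rangle\ge K_\tau(N)/48.$$

**Remark.** For $\alpha=1$, the middle term is the empirical Rademacher complexity of $\mathcal X_\tau$. For $\tau\ge\sqrt{mn}$, Algorithm 1 therefore attains that complexity within a universal constant on every sequence.

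Some restriction on $\tau$ is needed in Theorem 1. Take $n=m$ and $\alpha=\tau=1$, and show each diagonal pair $k\ge\log n$ times. Then $K_\tau(N)\le\sqrt k$. However, the middle term is at least the expected maximum of $n$ independent $k$-step random walks, which has order $\sqrt{k\log n}$.

**Theorem 3 (polynomial time).** Let $\tau\ge\sqrt{mn}$ be given. With probability $1-\delta$, Algorithm 2 satisfies, for all $T$,

$$\max_{X\in\mathcal X_\tau}\mathrm{Reg}(X)\le C\sqrt\Lambda\,K_\tau(N).$$

A second learner satisfies the bound $C\tau\sqrt{\alpha\deg N}$ in the same sense, for arbitrary multiplicities. Here $C$ is universal, and both learners take time polynomial in $n,m,t,\alpha,\tau,\log(1/\delta)$ in round $t$.

The next theorem covers the smaller radii that (1.1) also allows.

**Theorem 4 (all radii, no repetitions).** For each given $\tau>0$ there is a deterministic, exponential-time learner such that, if no pair is shown twice,

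$$\max_{X\in\mathcal X_\tau}\mathrm{Reg}(X)\le11\min\{\alpha\tau\sqrt s,\ \tau\sqrt{\alpha s}+\alpha s\}.$$

We now return to the metrics of [1]. The capped loss is $h(x,a)=\min\{\xi(x,a),\varepsilon\alpha^a\}$, and we put $\bar\varepsilon=\min\{\varepsilon,1\}$. The learner recommends by drawing $\hat y_t\sim\mathrm{Bernoulli}(x_t)$, independently of $a_t$ given the past, $e_t$ and $x_t$. Let $p_t$ be the probability of $a_t=1$ given the same information. Define

$$
R_h=\frac1T\sum_t\big[p_th(\hat y_t,1)+(1-p_t)h(\hat y_t,0)\big],\qquad \hat R_h(X)=\frac1T\sum_th(X_{e_t},a_t).
$$

Let $M_p,M_n$ count false negatives and false positives, and let $T_p,T_n$ count the labels $1$ and $0$. For positive weights with $c_p+c_n=\mu_p+\mu_n=1$, the metrics are

$$\mathit{cost}=c_pM_p+c_nM_n,\qquad \mathit{sum}=1-\mu_p\frac{M_p}{T_p}-\mu_n\frac{M_n}{T_n}.$$

For a matrix $X$, these metrics denote expected values when each pair $e$ is recommended with probability $X_e$.

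**Theorem 5 (capped risk, cost and sum).** Let $\tau\ge\sqrt{mn}$, and run Algorithm 1.

(a) For fixed $T$ and any random process of pairs and labels, with probability $1-\delta$,

$$R_h-\min_{X\in\mathcal X_\tau}\hat R_h(X)\le\bar\varepsilon\Big(\frac{132K_\tau(N)}T+\alpha\sqrt{\frac{\log(1/\delta)}T}\Big).$$

(b) If $\alpha=c_p/c_n\ge1$, then on every fixed sequence

$$\mathbb E[\mathit{cost}]-\min_{X\in\mathcal X_\tau}\mathit{cost}(X)\le132c_nK_\tau(N)\le132\tau\sqrt{c_pc_n\deg N}.$$

(c) If $\alpha=\mu_pT_n/(\mu_nT_p)\ge1$ is supplied to the learner, then on every fixed sequence

$$\max_{X\in\mathcal X_\tau}\mathit{sum}(X)-\mathbb E[\mathit{sum}]\le\frac{132\mu_nK_\tau(N)}{T_n}\le132\tau\sqrt{\frac{\mu_p\mu_n\deg N}{T_pT_n}}.$$

Part (a) also holds for the learners of Theorems 3 and 4, under their hypotheses, with their regret bounds in place of $132K_\tau(N)$. For Theorem 3, the two failure probabilities add.

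**Remark.** In [1], a matrix is scored after thresholding at a level $q<1$. No sublinear regret is possible against that benchmark when $\tau>q\sqrt{mn}$. Indeed, for every binary $A$ and small $u>0$, the matrix $q\mathbf 1\mathbf 1^\top+uA$ lies in $\mathcal X_\tau$ and thresholds to $A$. This is why we read $X$ as a matrix of probabilities. The two readings agree on binary $X$.

## 3 Comparison Results

### 3.1 The Complete Matrix

Suppose each entry of a matrix with independent labels is shown once, in a fixed order. Then $R_h$ is the expected error in (1.1), evaluated at the matrix of recommendations. Taking $O=\emptyset$ in (1.2), the leading term of Theorem 5(a) is at most

$$132\,\bar\varepsilon\,\frac{\tau\sqrt{\alpha\max\{m,n\}}}{mn}.$$

For $\tau\ge\sqrt{mn}$, this improves the order of the leading term of (1.1) by a factor $\sqrt\alpha/\bar\varepsilon$. By Theorem 4, the order of (1.1) is matched or improved at every smaller radius. These guarantees concern our learners and not the iterates of [1], and the matrix of recommendations need not lie in $\mathcal X_\tau$.

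### 3.2 Arbitrary Exposure

The table lists regret orders against $\mathcal X_\tau$. The earlier bounds are evaluated at the Lipschitz constant $\alpha$ of the loss.

| Result | Regret | Scope |
|---|---|---|
| Cesa-Bianchi and Shamir [3] | $\alpha n^{3/2}$ | no repetitions, $n=m$, $\tau=O(n)$ |
| Hazan et al. [4] | $\alpha\sqrt{\tau T\sqrt s\log s}$ | any sequence |
| Moridomi et al. [5] | $\alpha\sqrt{\tau T\sqrt s}$ | any sequence |
| Foster et al. [7] | $\alpha\tau\sqrt{\deg N\log s}$ | any sequence, also unbounded entries |
| Theorems 1 and 2 | $\Theta(K_\tau(N))$ | any sequence, $\tau\ge\sqrt{mn}$ |

In our range of $\tau$, the order $K_\tau(N)$ is at most each earlier entry. The choice $O=\emptyset$ gives $K_\tau\le\tau\sqrt{\alpha\deg N}$, which removes the logarithm of [7] for bounded matrices. By Theorem 3, this bound is attained in polynomial time.

Next, let $O$ consist of all pairs on lines with more than $d=T\sqrt s/\tau$ visits. Then $|O|\le2Ts/d$ and $\psi(O)\le\sqrt{\alpha|O|T}$. Hence $K_\tau\le3\sqrt{\alpha\tau T\sqrt s}$.

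The gain can be polynomial even when $\alpha=1$. Take $n=m=\tau$. Show one item to every user, and spread about $n^{5/4}$ further distinct pairs evenly over the lines. Every earlier bound in the table then exceeds $T\asymp n^{5/4}$. So does the Rademacher complexity of the unbounded nuclear ball used in [6]. Putting the popular row in $O$ gives $K_\tau=O(n^{9/8})$, which Algorithm 2 attains in polynomial time.

## 4 Conclusion

For matrices with entries in $[0,1]$ and nuclear radius at least $\sqrt{mn}$, we determined the optimal cost-sensitive regret for every exposure pattern up to a universal constant. One learner attains it without knowing the pattern or assuming a model for the labels. Given the radius, polynomial time suffices when each pair is shown $O(\alpha)$ times.

We have not removed the factor $\sqrt\Lambda$ from the polynomial-time bound in general, and we have not characterized radii below $\sqrt{mn}$. Our lower bound is for the uncapped loss, so we make no optimality claim for caps $\varepsilon<1$.

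## Supplementary Material

### A Proof of Theorem 1

Fix $X\in\mathcal X_\tau$. Choose the least $q$ with $\tau_q\ge\|X\|_*$, so that $\tau_q\le2\tau$. Choose $w\in\mathcal G_{\tau_q}$ covering $X$.

**The expert $(q,w)$.** Consider one of its epochs, with budget $B$ and counts $N'$. By monotonicity, $K_{\tau_q}(N')\le B$. Let $O$ attain this minimum, and put $d=\deg(N'_{O^c})$.

By Lemmas 2.1(a) and 2.3, the regret on the cheap visits is at most $\lambda|w|$ plus the sum of their prices. Adding the scalar learners and using Lemma 2.2, the regret in the epoch is at most

$$\lambda|w|+3\sum_e\min\{\rho_e(w)N'_e,\psi(N'_e)\}.$$

We have $\lambda|w|\le3B$. Since $B\ge\tau_q\sqrt{\alpha d}$, we also have

$$\sum_{e\notin O}\rho_e(w)N'_e\le\frac{\alpha|w|d}\lambda\le\frac{3\alpha\tau_q^2d}B\le3\tau_q\sqrt{\alpha d}.$$

The pairs in $O$ contribute at most $\sum_{e\in O}\psi(N'_e)$ to the sum of minima. That sum is therefore at most $3B$, and the regret in the epoch is at most $12B$.

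The budgets are distinct powers of two below $2K_{\tau_q}(N)$, so they sum to at most $4K_{\tau_q}(N)$. On all the visits it receives, the expert thus has regret at most

$$48K_{\tau_q}(N)\le96K_\tau(N).$$

**The master.** Consider one of its epochs, with budget $B$ and counts $N'$. Let $O$ attain $K_{\tau_0}(N')\le B$, and put $d=\deg(N'_{O^c})$.

If any visit is cheap, then $\eta\alpha\le1$, because $\psi(k)\le k$. Each expert's gain is a potential with zero drift. By Lemma 2.1, on the cheap visits the master's gain falls short of any expert's gain by at most $3s/\eta=3B$, plus $\eta\alpha$ per cheap visit.

By Lemma 2.2, this shortfall and the regret of the master's scalar learners against $X$ total at most

$$3B+3\sum_e\min\{\eta\alpha N'_e,\psi(N'_e)\}.$$

At most $d\min\{n,m\}$ visits lie outside $O$, and $s\min\{n,m\}\le2mn=2\tau_0^2$. Hence

$$\eta\alpha\sum_{e\notin O}N'_e\le\frac{2\alpha\tau_0^2d}B\le2\tau_0\sqrt{\alpha d}.$$

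The sum of minima is at most $2B$, so the epoch costs at most $9B$. All epochs together cost at most $36K_{\tau_0}(N)\le36K_\tau(N)$. Adding the expert's regret gives $132K_\tau(N)$. ∎

### B Proof of Theorem 2

Each $g_t$ has mean zero and is independent of $x_t$, which gives the equality.

Write $G=G_T$. Its entries are independent and centered, with

$$\mathbb EG_e^2=\alpha N_e,\qquad \mathbb EG_e^4\le\alpha^3N_e+3\alpha^2N_e^2.$$

For $N_e>0$, Hölder's inequality gives

$$
\mathbb E(G_e)_+=\tfrac12\mathbb E|G_e|\ge\frac{(\mathbb EG_e^2)^{3/2}}{2(\mathbb EG_e^4)^{1/2}}\ge\frac{N_e\sqrt\alpha}{2\sqrt{\alpha+3N_e}}\ge\frac{\psi(N_e)}4.
$$

The event $G_e>0$ requires at least one positive label, so it has probability at most $\beta_e$.

By Lemma 2.4 and symmetry, we may assume $K^{\rm row}\ge K_\tau(N)/4$. Let $c$ attain $K^{\rm row}$. Put $b_e=c_e/\sqrt{\beta_e}\in[0,1]$, with $b_e=0$ when $N_e=0$. Define

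$$Y_e=b_e\mathbf 1\{G_e>0\},\qquad L=\sum_i\|Y_{i\cdot}\|_2,\qquad X=\frac{\tau}{\tau+L}\,Y.$$

Since $\|Y\|_*\le L$, we have $X\in\mathcal X_\tau$. Since $\mathbb EY_e^2\le c_e^2$, we have $\mathbb EL\le\tau$.

Setting $Y_e$ to zero decreases $L$ by at most $1$ and makes it independent of $G_e$. Thus $\mathbb E[L\mid G_e]\le\tau+1\le2\tau$. Jensen's inequality gives $\mathbb E[\tau/(\tau+L)\mid G_e]\ge1/3$. Therefore

$$
\mathbb E\langle G,X\rangle\ge\frac13\sum_eb_e\,\mathbb E(G_e)_+\ge\frac1{12}\sum_ec_eu_e\ge\frac{K_\tau(N)}{48}.\qquad∎
$$

### C Proof of Lemma 2.5

**Regret.** Put $B=\tau\sqrt{\alpha d}$, $\lambda=B/\tau$ and $\eta=s/B$. Since $T\le d\min\{n,m\}$ and $\tau^2\ge mn$, we have $\eta\alpha T\le2B$.

If $\eta\alpha>1$, always predict $1$. The regret is then at most $T\le2B$.

Otherwise, let $\pi$ be uniform on the simplex

$$\mathcal P=\{w:\ w_v\ge\tau/s\text{ for all }v,\ |w|\le5\tau\}.$$

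Predict with the mixture $\Psi$, at rate $\eta$, of the potentials

$$\Psi_t^w=\Phi_w(G_t)-\sum_{u\le t}\rho_{e_u}(w).$$

These have nonpositive drift, so the drifts of $\Psi$ sum to at most $\eta\alpha T\le2B$. Also $\Psi_0\le5B$.

By (2.2), the profiles in $\mathcal P$ with $w\ge w^X+(\tau/s)\mathbf 1$ have measure at least $2^{-s}$. Each of them covers $X$ and has $\sum_t\rho_{e_t}(w)\le5\tau\alpha d/\lambda=5B$. Thus

$$\Psi_T\ge\langle G_T,X\rangle-5B-\frac{s\log2}\eta\ge\langle G_T,X\rangle-6B.$$

Lemma 2.1(a) gives $\mathrm{Reg}(X)\le13B$.

**Computation.** A prediction requires two integrals $\int_{\mathcal P}e^{\phi(w)}dw$, one for each of $g_t=\alpha$ and $g_t=-1$, where $\phi=\eta\Psi_t^w$. It suffices to find their logarithms within $\eta\zeta$.

By Lemma 2.3(c), $\phi$ is concave. It satisfies $|\phi|\le M$ for a polynomially bounded $M\ge1$. It can be evaluated to any precision by the ellipsoid method, because the semidefinite program is bounded and contains a ball of inverse-polynomial radius. As the center of that ball, take $Y=0$ and $W=D/2$ plus $\min\{1/2,\tau/(4s^2)\}$ on the item–user entries.

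For an integer $r\ge2M$, we have $|r\log(1+\phi/r)-\phi|\le M^2/r$. Moreover, $\int_{\mathcal P}(1+\phi/r)^rdw$ is the volume of the convex body

$$\{(w,y)\in\mathcal P\times\mathbb R^r:\ 0\le y_l\le1+\phi(w)/r\text{ for all }l\}.$$

This body lies between $\mathcal P\times[0,\frac12]^r$ and $\mathcal P\times[0,\frac32]^r$, and it has a polynomial-time weak membership oracle.

We use the theorem of [16]. Given such an oracle and inner and outer balls, the volume can be approximated within a factor $1\pm\gamma$, with probability $1-\delta$. The time is polynomial in the dimension, the input size, $1/\gamma$ and $\log(1/\delta)$. Taking $r$ and $1/\gamma$ polynomially large completes the proof. ∎

### D Proof of Theorem 3

In global round $t$, approximate the prediction of Lemma 2.5 within $1/(\alpha t^2)$, with failure probability $\delta/(2t^2)$, and clip it to $[0,1]$. With probability $1-\delta$, all these errors together add at most $2$ to the regret. This term is absorbed into $C$, since $K_\tau(N)\ge1$.

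For the second learner, run Lemma 2.5 with $d$ the least power of two that is at least the current $\deg N$, and restart whenever $d$ changes. The resulting bounds form a geometric series.

For Algorithm 2, consider a period between restarts, and let $N$ now denote its counts. Since $K_\tau(N)\le B$, there is a set $O$ with $\deg(N_{O^c})\le d$ and $\psi(O)\le B$. The accepted visits have degree at most $2d\bar\Lambda$, so they contribute at most $13B\sqrt{2\bar\Lambda}$.

Let $r_e$ count the rejected visits to $e$, and let $r_{e,c}$ count those of class $c$. The pairs in $O$ satisfy $\sum_{e\in O}\psi(r_e)\le B$. It remains to bound the pairs outside $O$.

Call $(v,c)$ *overloaded* if line $v$ has more than $2d$ visits of class $c$. Every rejected visit of class $c$ lies on such a line. For every $v$ and $c$,

$$\sum_{e\text{ on }v,\ e\notin O}\psi(r_{e,c})\le2d\,2^{-c/2}. \tag{D.1}$$

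For $c=0$, this follows from $\psi(r)\le r$. For $c\ge1$, at most $d/(2^{c-1}\alpha)$ of these pairs reach class $c$, and each contributes at most $\psi(2^c\alpha)=2^{c/2}\alpha$.

Give the $k$-th visit to a pair the weight $\psi(k)/k$. A visit of class $c$ has weight at least $2^{-c/2}$, and all visits to $e$ have total weight at most $2\psi(N_e)$. An overloaded $(v,c)$ contains more than $d$ visits of class $c$ to pairs in $O$. Each visit has one class and lies on two lines, so

$$\sum_{(v,c)\text{ overloaded}}d\,2^{-c/2}\le4\psi(O).$$

By (D.1) and subadditivity, $\sum_{e\notin O}\psi(r_e)\le8B$. The scalar learners therefore contribute at most $2(B+8B)=18B$.

The period thus costs $O(B\sqrt{\bar\Lambda})$. This product grows by a factor of at least $\sqrt2$ at each restart, and its final value is at most $10\sqrt{2\Lambda}$ times $K_\tau$ of the full counts. Summing over the periods proves the bound. The running time follows from Lemmas 2.4 and 2.5. ∎

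### E Proof of Theorem 4

Take $\lambda=\sqrt{\alpha s}$. Mix uniformly over $w\in\mathcal G_\tau$, at rate $\eta$, the potentials

$$\Phi_w(G_t)-\sum_{u\le t}\big[\rho_{e_u}(w)+\eta\nu\,w_{i_u}w_{j_u}\big],$$

with $\nu$ as in Lemma 2.1(b). By Lemma 2.3(b), the mixture has nonpositive drift.

No pair is repeated, so $\deg N\le s$ and $\sum_tw_{i_t}w_{j_t}\le(|w|/2)^2\le9\tau^2/4$. Using a profile that covers $X$, we obtain

$$\mathrm{Reg}(X)\le6\tau\sqrt{\alpha s}+\frac{2s}\eta+\frac94\eta\nu\tau^2.$$

The choice $\nu=\alpha^2$, $\eta=\sqrt s/(\alpha\tau)$ gives the first bound. The choice $\nu=\alpha$, $\eta=\min\{1/\alpha,\sqrt{s/\alpha}/\tau\}$ gives the second. The learner uses the choice with the smaller bound. ∎

### F Proof of Theorem 5

For $u\in[0,1]$ we have $\min\{u,\varepsilon\}\ge\bar\varepsilon u$, with equality at $0$ and $1$. Thus $h(x,a)\ge\bar\varepsilon\,\xi(x,a)$ on $[0,1]$, with equality for binary $x$. Theorem 1 gives

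$$\bar\varepsilon\sum_t\xi(x_t,a_t)-T\min_{X\in\mathcal X_\tau}\hat R_h(X)\le132\,\bar\varepsilon K_\tau(N).$$

Put $m_t=\bar\varepsilon[p_t\xi(x_t,1)+(1-p_t)\xi(x_t,0)]$. Reveal $\hat y_t$ and then $a_t$. The $2T$ variables

$$p_th(\hat y_t,1)+(1-p_t)h(\hat y_t,0)-m_t,\qquad m_t-\bar\varepsilon\,\xi(x_t,a_t)$$

are martingale differences, each with conditional range at most $\bar\varepsilon\alpha$. Their sum is $TR_h-\bar\varepsilon\sum_t\xi(x_t,a_t)$. By the Azuma–Hoeffding inequality, it is at most $\bar\varepsilon\alpha\sqrt{T\log(1/\delta)}$ with probability $1-\delta$. This proves (a). The argument uses only the regret bound, so it applies to the other learners as well.

For the stated choices of $\alpha$, we have

$$\mathbb E[\mathit{cost}]=c_n\sum_t\xi(x_t,a_t),\qquad \mathbb E[\mathit{sum}]=1-\frac{\mu_n}{T_n}\sum_t\xi(x_t,a_t).$$

The same identities hold for a matrix $X$, with $X_{e_t}$ in place of $x_t$. Parts (b) and (c) follow from Theorem 1 and $K_\tau(N)\le\tau\sqrt{\alpha\deg N}$. ∎
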